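# Sample-Specific Root Causes Are Identifiable up to Finitely Many Cumulants under Any Pattern of Latent Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample-specific root cause is a variable whose error term raises a patient's odds of disease. Latent confounders make the error terms unrecoverable, so existing methods fall back on scores that measure prediction. We determine what the data reveal about the causal score itself under the linear non-Gaussian acyclic model. For every graph with generic coefficients, the patient-level posterior of the score is identified up to a finite relabeling and $r-2$ cumulants. A bipartite matching criterion determines $r$. The count is sharp, even if every randomized experiment is available. It equals zero for many heavily confounded graphs, including $q$ variables that share $q(q-1)/2$ confounders. We give an algorithm that finds $r$ without knowing the graph or the number of confounders. Given the $r-2$ cumulants, we then learn the Bayes optimal score for all light-tailed errors. The rate is nearly parametric over a nonparametric class in which the probability of being a root cause can be learned at best logarithmically.

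## 1 Introduction

Two patients with the same diagnosis may have fallen ill for different reasons. Root causal inference asks where the disturbance began in each of them. Strobl and Lasko (2022a) model a disturbance as the value of an error term in a structural equation model, and they score it by its effect on the log-odds of the diagnosis.

Latent confounding prevents recovery of the error terms. The Extract Errors with Latents (EEL) algorithm of Strobl and Lasko (2022b) therefore extracts *inducing terms*, which mix each error with confounders and other errors. The resulting Shapley values measure prediction whenever the inducing terms are dependent. This leaves the motivating question open: what can data say about the causal score of a confounded variable in a given patient?

They can say a great deal. Suppose that

$$O_1=E_1+L,\qquad O_2=E_2+L, \tag{1}$$

where $E_1$, $E_2$ and $L$ are rare shocks of similar size. If only $O_1$ is elevated, then the shock struck $E_1$. If both variables are elevated, then it probably struck $L$. No regression residual can express this reasoning, but the posterior distribution of $E_1$ does.

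The posterior depends on the distributions of variables that we never observe. Identifying the graph and all causal effects does not suffice to identify it.

> We make the following contributions:
>
> - We show that any pattern of confounding leaves only finitely many real parameters of the posterior undetermined. We count them exactly by a matching criterion, and so obtain a necessary and sufficient graphical condition for identifiability (Theorem 1).
> - We compute the count from data, together with the quantities needed for scoring. The algorithm needs neither the graph nor the number of confounders (Theorem 2).
> - We learn the Bayes optimal score of a new patient, with a power of the sample size that does not depend on the number of variables (Theorem 3).

Appendix 9.1 describes the closest earlier work and the ideas that we borrow. Appendix 9.2 contains the proofs.

## 2 Structural Equation Models

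We consider $q$ observed variables $\boldsymbol O$ and $m$ latent variables $\boldsymbol L$ in the canonical form of Hoyer et al. (2008):

$$\boldsymbol O=\boldsymbol O\beta+\boldsymbol L\gamma+\boldsymbol E .$$

The nonzero coefficients define a directed acyclic graph (DAG). Each latent variable has no parents and at least two children. We call the members of $\boldsymbol T=(\boldsymbol E,\boldsymbol L)$ the *sources*. They are mutually independent, and $T_j=E_j$ for $j\le q$. Solving the equations gives

$$\boldsymbol O=\sum_t T_t\theta_t ,$$

where $\theta_t\in\mathbb R^q$ lists the total effects of $T_t$. The vectors $\theta_1,\dots,\theta_q$ are the rows of $(I-\beta)^{-1}$ and form a basis. The effect vector of $L_k$ is $\sum_j\gamma_{kj}\theta_j$.

Write $\iota=\sqrt{-1}$. Let $\varphi$ and $\varphi_t$ denote the characteristic functions of $\boldsymbol O$ and $T_t$, so that $\varphi(s)=\prod_t\varphi_t(\theta_t\cdot s)$. Let $\mathrm{De}(i)$ index the observed descendants of $O_i$, including $O_i$.

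**Assumption 1.** No two effect vectors are proportional. We have $\theta_{tj}\neq0$ whenever $O_j$ descends from $T_t$. Each source is non-Gaussian with mean zero and finite positive variance, and $\varphi_t$ does not vanish on any whole interval.

Sources with proportional effect vectors can be merged. The second condition is the usual faithfulness condition for this model. It implies:

$$\theta_{ti}\ne0\ \Longrightarrow\ \operatorname{supp}\theta_t\supseteq \mathrm{De}(i)=\operatorname{supp}\theta_i. \tag{2}$$

A statement holds for *generic* coefficients if, for each DAG, it holds outside a Lebesgue null set of $(\beta,\gamma)$. Our null sets do not depend on the source distributions.

## 3 Sample-Specific Root Causes

We allow confounding among the predictors of a binary diagnosis $D$, as do Strobl and Lasko (2022b).

**Assumption 2.** $D$ has no children, and $\mathbb P(D=1\mid\boldsymbol T)=\operatorname{logistic}(\boldsymbol O\cdot\beta_D+\alpha)$.

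Set $\theta_{tD}=\theta_t\cdot\beta_D$. The Shapley value of $T_t$ for the log-odds is the *score* $S_t=T_t\theta_{tD}$. Strobl and Lasko call $O_i$ a sample-specific root cause when $S_i>0$.

Suppose that $O_i$ has a latent parent. We can change that parent and compensate in the errors of its children without changing $\boldsymbol O$. The measurements then fail to determine $S_i$, and all of their information about it lies in a conditional distribution.

**Definition 1.** The *root causal posterior* of $O_i$ is the distribution of $S_i$ given $\boldsymbol O$. The *expected score* of a source is $\bar S_t=\mathbb E(S_t\mid\boldsymbol O)$.

Conditioning on $D$ as well changes nothing, by Assumption 2. The expected score has the smallest mean squared error for $S_t$ among all functions of the patient's data. The expected scores of all sources also sum to the patient's log-odds minus $\alpha$.

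We call a second model *compatible* if it satisfies Assumptions 1 and 2 and yields the same distribution of $(\boldsymbol O,D)$. It may have any DAG, any number of latent variables, any source distributions and non-generic coefficients. We mark its quantities with tildes. A quantity is *identifiable* if all compatible models agree on it. An *experiment* sets some observed variables to fixed values.

## 4 Twins & Saturation

Two graphical obstacles can prevent identification. The first is known from work on causal effects (Salehkaleybar et al., 2020).

**Definition 2.** A *twin* of $O_i$ is a latent variable whose observed descendants are exactly $\mathrm{De}(i)$. The set $\mathcal T_i$ indexes $E_i$ and the twins of $O_i$.

A twin is a parent of $O_i$ by acyclicity. We scale each twin so that $\theta_{ti}=1$.

The second obstacle concerns the source distributions. Associate an indeterminate $x_j$ with each $O_j$. Call a monomial *mixed* if it involves at least two indeterminates. A latent variable *covers* a monomial if the monomial involves only its children. Let $N_r(\boldsymbol A)$ contain the mixed monomials of degree $r$ that are covered by some member of $\boldsymbol A\subseteq\boldsymbol L$.

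**Definition 3.** A set $\boldsymbol A\subseteq\boldsymbol L$ is *$r$-overloaded* if $|\boldsymbol A|>|N_r(\boldsymbol A)|$. The variable $O_i$ is *$r$-saturated* if it has a parent in an inclusion-minimal $r$-overloaded set. The *confounding order* $r_i$ is the least $r\ge2$ for which $O_i$ is not $r$-saturated.

Equivalently, match latent variables to distinct mixed monomials of degree $r$ that they cover. Then $O_i$ is $r$-saturated when some maximum matching omits one of its parents. For $r=2$, we simply match latent variables to distinct pairs of their children.

A degree $r$ *isolator* of $T_t$ is a homogeneous polynomial $Q$ of degree $r$ with $Q(\theta_t)=1$ and $Q(\theta_{t'})=0$ for all $t'\ne t$. The corresponding differential operator removes every other source. Wherever $\varphi(s)\neq0$,

$$Q(\partial)\log\varphi(s)=(\log\varphi_t)^{(r)}(\theta_t\cdot s). \tag{3}$$

**Lemma 1.** *The following hold for generic coefficients and all $r\ge2$.*

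1. *A latent variable has a degree $r$ isolator if and only if it lies in no minimal $r$-overloaded set.*
2. *$E_i$ has a degree $r$ isolator if and only if $O_i$ is not $r$-saturated.*
3. *If $O_i$ has $k$ latent parents, then $r_i\le\max(2,k+1)$.*

We can now describe every posterior that is compatible with the data.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold with generic coefficients, and let $r=r_i$.*

*(a) For every compatible model, there exist $t\in\mathcal T_i$ and $c=(c_2,\dots,c_{r-1})\in\mathbb R^{r-2}$ such that $\widetilde S_i=\widetilde E_i\theta_{tD}$ and*

$$\mathbb E\, e^{\iota u\widetilde E_i+\iota s\cdot\widetilde{\boldsymbol O}}=e^{\ell(u+\theta_t\cdot s)-\ell(\theta_t\cdot s)}\;\mathbb E\, e^{\iota uT_t+\iota s\cdot\boldsymbol O},\qquad \ell(u)=\sum_{k=2}^{r-1}c_k\frac{(\iota u)^k}{k!}. \tag{4}$$

*The pair $(t,c)$ thus determines the root causal posterior for all patients at once. If the models also agree under experiments on $O_i$, then $t=i$.*

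*(b) Every $t\in\mathcal T_i$ occurs with $c=0$.*

*(c) There are source distributions with exponential tails for which $t=i$ occurs with every $c\in[-1,1]^{r-2}$. These models share their DAG and coefficients, and they agree under every experiment. If $r\ge3$, then the same holds for an interval of values of $c_2$ whenever each source has a nondegenerate independent Gaussian summand.*

*(d) If $\theta_{iD}\ne0$, then each twin in (b) gives an expected score different from $\bar S_i$, and distinct vectors $c$ in (c) give distinct expected scores.*

The number $c_k$ is the difference between the $k$th cumulants of $\widetilde E_i$ and $T_t$ when these exist. Confounding therefore hides at most the cumulants of orders $2,\dots,r_i-1$, and it can hide all of them.

**Corollary 1.** *Fix generic coefficients with $\theta_{iD}\neq0$. The root causal posterior of $O_i$ is identifiable for all source distributions if and only if $O_i$ has no twin and $r_i=2$. With all experiments available, the condition becomes $r_i=2$. The same criteria apply to the expected score.*

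Ranking a patient's root causes involves the joint posterior of all scores. Let $\nu_k$ denote the size of a maximum matching in degree $k$.

**Corollary 2.** *For generic coefficients, the joint posterior of all scores is determined by a finite relabeling of the sources and $\sum_{k\ge2}(m-\nu_k)$ real parameters. For suitable source distributions, this many parameters of the source distributions vary freely without changing the outcome of any experiment.*

## 5 Extracting Isolators

The criterion refers to a graph that we do not know. We now evaluate it from the distribution of $\boldsymbol O$.

**Assumption 3.** Each source has a finite moment generating function near zero.

Let $\mathrm{Sym}^r$ denote the Euclidean space of symmetric tensors of order $r$ over $\mathbb R^q$. We identify a polynomial with a tensor through $Q(x)=\langle Q,x^{\otimes r}\rangle$. A *fiber* of a tensor is the vector obtained by fixing all indices but one.

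> **Algorithm 1: Extract Isolators**
>
> **Input:** $\varphi$ and an index $i$.
> **Output:** $r_i$, and an effect vector and isolator for each $t\in\mathcal T_i$.
>
> For $r=2,3,\dots$:
>
> 1. Draw $\binom{q+2r-1}{2r}$ standard Gaussian vectors $s$. View each tensor $\nabla^{2r}\log\varphi(s)$ as a symmetric matrix acting on $\mathrm{Sym}^r$. Let $\mathcal K$ be the real span of their real and imaginary parts.
> 2. Let $\Pi$ be the orthogonal projector onto the sum of the ranges of the matrices in $\mathcal K$.
> 3. Let $A$ be the orthogonal projection of a standard Gaussian matrix onto $\mathcal C=\{A: A=\Pi A\Pi,\ AJ\text{ is symmetric for all }J\in\mathcal K\}$.
> 4. For each simple nonzero eigenvalue of $A$, compute its spectral projector $P$ and a vector $v$ such that $v^{\otimes r}$ spans the range of $P$.
> 5. Let $\mathcal B$ be the span of the fibers of all tensors in the range of $\Pi-\sum P$.
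> 6. Let $U$ be the intersection of the supports of those $v$ with $v_i\ne0$. Set $U=\{1,\dots,q\}$ if there are none.
> 7. If every vector of $\mathcal B$ supported in $U$ has $i$th entry zero, stop. Return $r$ and, for each $v$ with support $U$ scaled to $v_i=1$, the pair $(v,\;P^\top v^{\otimes r}/|v|^{2r})$.

Lines 1–4 find the sources that have isolators, however many other sources exist. Lines 5–7 decide whether $E_i$ is among them. The sample version uses the empirical characteristic function $\hat\varphi$ of $n$ independent patients. It treats singular values, eigenvalues, eigenvalue gaps and entries of unit vectors below $n^{-1/4}$ in magnitude as zero.

**Theorem 2.** *Suppose that Assumptions 1 and 3 hold with generic coefficients. Algorithm 1 almost surely returns $r_i$ and exactly the pairs $(\theta_t,Q_t)$ with $t\in\mathcal T_i$, where $Q_t$ is an isolator of $T_t$. It uses $q^{O(r_i)}$ derivatives of $\varphi$ and standard decompositions of matrices of size $q^{O(r_i)}$. The sample version returns the correct order and number of pairs with probability tending to one, and it estimates the pairs with error $O_P(n^{-1/2})$.*

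The data thus reveal whether the criterion of Corollary 1 holds. The cost is polynomial in $q$ whenever $O_i$ has boundedly many latent parents, by Lemma 1. It does not depend on the length of confounding paths, which sets the exponent for EEL.

## 6 Learning Expected Scores

Fix $t\in\mathcal T_i$ and $r=r_i$. Let $\kappa_k$ denote the $k$th cumulant of $T_t$. We take $\kappa_2,\dots,\kappa_{r-1}$ as inputs, which Theorem 1(c) shows to be unavoidable in general. No input is needed when $r=2$. Otherwise, the cumulants serve as a complete set of sensitivity parameters.

We avoid estimating the source densities and work with

$$M(s)=\mathbb E(S_te^{\iota s\cdot\boldsymbol O})=\mathbb E(\bar S_te^{\iota s\cdot\boldsymbol O}).$$

Suppose that $\varphi$ has no zero on the segment from $0$ to $s$. Independence gives $M(s)=-\iota\,\theta_{tD}\,\varphi(s)(\log\varphi_t)'(\theta_t\cdot s)$. Taylor's formula and (3) then give

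$$M(s)=\theta_{tD}\,\varphi(s)\left[\sum_{k=2}^{r-1}\kappa_k\frac{(\iota\,\theta_t\cdot s)^{k-1}}{(k-1)!}-\frac{\iota(\theta_t\cdot s)^{r-1}}{(r-2)!}\int_0^1(1-\tau)^{r-2}\,\big(Q_t(\partial)\log\varphi\big)(\tau s)\,d\tau\right]. \tag{5}$$

The integrand divides by $\varphi(\tau s)$, which makes deconvolution unstable. The leading factor $\varphi(s)$ cancels this instability, provided that $|\varphi|$ does not collapse and later recover along a ray.

**Assumption 4.** For some $K\geq1$, all $s$, all $\tau\in[0,1]$ and $1\le k\le r$,

$$|\varphi(s)|\le K|\varphi(\tau s)|,\qquad \|\nabla^k\log\varphi(s)\|\le K\log\big(e/|\varphi(s)|\big).$$

**Proposition 1.** *Under Assumption 3, Assumption 4 holds if each source is a self-decomposable background plus an independent shock that is nonzero with probability below $1/2$. The distribution of the shock is otherwise arbitrary.*

Self-decomposable distributions include the Gaussian, gamma, chi-square, Laplace and logistic distributions and their independent sums.

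Set $\varepsilon=\log n/\sqrt n$ and $\omega(s)=(1+|s|)^{r-1}$. Call $s$ *reliable* if $|s|\le n$ and $|\hat\varphi(\tau s)|\ge3\varepsilon$ for all $\tau\in[0,1]$. At reliable $s$, define $\widehat M(s)$ by substituting $\hat\varphi$, the output of Algorithm 1 and the logistic regression estimate of $\beta_D$ into (5). Set $\widehat M(s)=0$ elsewhere. We convert $\widehat M$ into a score in two ways.

**Least squares.** Let $\mathcal F(B,R)$ contain the functions

$$g(o)=\int\frac{\cos(s\cdot o+z)}{\omega(s)}\,d\mu(s,z),$$

where the signed measure $\mu$ has total variation at most $B$ and is supported on $|s|\le R$. These are networks with one hidden layer in the style of Barron (1993). Let $\hat g$ minimize the following objective over $\mu$, to within $1/n$:

$$\frac1n\sum_{k=1}^n g(\boldsymbol O^k)^2-2\int\frac{\operatorname{Re}\big(e^{\iota z}\widehat M(s)\big)}{\omega(s)}\,d\mu(s,z). \tag{6}$$

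This regresses $S_t$ on $\boldsymbol O$ without ever observing $S_t$.

**Ratio.** Let $\hat h$ and $\hat f$ be the inverse Fourier transforms of $\widehat M$ and of $\hat\varphi$ restricted to the reliable set. Let $\widehat S$ equal $\hat h/\hat f$ clipped to $[-\log^2n,\log^2n]$, with $\widehat S=0$ where $\hat f\le0$.

The norms below average over a new patient. Constants may depend on the model.

**Theorem 3.** *Suppose that Assumptions 1–3 hold with generic coefficients. Let $\widehat\Sigma$ be the sample covariance matrix.*

*(a) With $R=(2\operatorname{tr}\widehat\Sigma)^{-1/2}$ and $B=\log n$, we have $\|\hat g-\bar S_t\|_2\to0$ in probability.*

*If Assumption 4 also holds, then the following bounds hold with probability tending to one.*

*(b) With $R=n$ and $B\ge1$,*

$$\|\hat g-\bar S_t\|_2^2\le\inf_{g\in\mathcal F(B,\infty)}\|g-\bar S_t\|_2^2+CB^2\frac{(\log n)^{r+1}}{\sqrt n}.$$

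*(c) If $|\varphi|$ decays at least exponentially, then*

$$\|\widehat S-\bar S_t\|_1\le \frac{(\log n)^{O(q+r)}}{\sqrt n}.$$

*If instead each error term satisfies $|\varphi_j(u)|\le C(1+|u|)^{-b}$ with $b>2r-1$, then $\|\widehat S-\bar S_t\|_1\le n^{-1/2+(2r-1)/(4b)+o(1)}$.*

Part (a) needs no smoothness and covers, for example, uniform errors. The first rate in (c) applies when every error has a Gaussian or logistic summand. It matches, up to logarithms, the rate for estimating the single coefficient $\theta_{tD}$. We do not claim that the second rate is optimal.

The next result explains both the need for a condition like Assumption 4 and our focus on expected scores.

**Proposition 2.** *Consider model (1) with known coefficients and $S_1=E_1$, and measure error by the expected $\|\cdot\|_1$ distance.*

*(a) No estimator of $\bar S_1$ is uniformly consistent over sources whose densities are at most three times the standard Gaussian density.*

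*(b) There is a class of sources on which the first rate in Theorem 3(c) holds uniformly, yet every estimator of $\mathbb P(S_1>0\mid\boldsymbol O)$ has worst-case error at least a constant times $(\log n)^{-3/2}$.*

## 7 Examples

### 7.1 Rare Shocks

In model (1), let each source be a centered Bernoulli($\pi$) variable plus Gaussian noise of variance $\sigma^2$. We have $r_1=2$, no twins and the isolator $x_1(x_1-x_2)$.

Now let $\sigma\to0$. The inducing term of $O_1$ is $O_1$ itself, with mean squared error $\pi(1-\pi)$ for $E_1$. The best linear predictor has error $\pi(1-\pi)/3$. Rounding $\boldsymbol O$ determines all three shocks, except that a shock to $L$ alone looks like simultaneous shocks to both errors. The posterior mean therefore has error at most $\pi^2$. Its advantage over every linear extraction is unbounded as $\pi\to0$.

### 7.2 Pervasive Confounding

If every latent variable is a parent of every observed variable, then $r_i$ is the least $r\geq2$ with $m\le\binom{q+r-1}{r}-q$. For $q=15$:

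| Confounders | 0–105 | 106–665 | 666–3045 |
|---|---|---|---|
| Hidden cumulants per variable | 0 | 1 | 2 |

A variable has a twin here only if it is an ancestor of all other observed variables.

### 7.3 A Small Saturated Graph

Let $O_1=E_1+L_1+L_2$ and $O_2=E_2+L_1-L_2$. Two latent variables compete for one pair, so $r_1=3$. Adding Gaussian variance $2c$ to each error and removing $c$ from each latent variable leaves every experiment unchanged. It nevertheless shifts the posterior mean of $E_1$ by $-2c\,\partial_1\log f$, where $f$ is the density of $\boldsymbol O$. Two badly placed confounders can thus do more harm than a hundred pervasive ones.

## 8 Conclusion

Latent confounding leaves a finite-dimensional ambiguity in a patient's root causal posterior, and a matching criterion gives its exact worst-case dimension. The dimension can be computed from data. Once the ambiguous quantities are fixed, the Bayes optimal score can be learned without the graph.

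Our results assume linearity, acyclicity and a diagnosis without latent parents. The constants depend on the conditioning of the model. We have not bounded the cost of computing the estimators in Section 6 or evaluated them empirically.

## References

- M. Arellano and S. Bonhomme (2023). Recovering latent variables by matching. *JASA* 118. arXiv:1912.13081.
- A. Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39.
- S. Bonhomme and J.-M. Robin (2010). Generalized non-parametric deconvolution with an application to earnings dynamics. *Rev. Econ. Stud.* 77.
- H. Dai, I. Albrecht, P. Spirtes and K. Zhang (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780.
- K. Evdokimov and H. White (2012). Some extensions of a lemma of Kotlarski. *Econometric Theory* 28.
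- N. Goyal, S. Vempala and Y. Xiao (2014). Fourier PCA and robust tensor decomposition. *STOC*.
- P. Hoyer, S. Shimizu, A. Kerminen and M. Palviainen (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reason.* 49.
- N. Ignatiadis, S. Saha, D. Sun and O. Muralidharan (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *JASA* 118.
- W. Jiang and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.
- A. Kagan, Yu. Linnik and C. R. Rao (1973). *Characterization Problems in Mathematical Statistics*. Wiley.
- I. Kotlarski (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20.
- T. Maehara and K. Murota (2011). Algorithm for error-controlled simultaneous block-diagonalization of matrices. *SIAM J. Matrix Anal. Appl.* 32.
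- S. Salehkaleybar, A. Ghassami, N. Kiyavash and K. Zhang (2020). Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR* 21.
- D. Schkoda, E. Robeva and M. Drton (2024). Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907.
- E. Strobl and T. Lasko (2022a). Identifying patient-specific root causes of disease. arXiv:2205.11627.
- E. Strobl and T. Lasko (2022b). Sample-specific root causal inference with latent variables. arXiv:2210.15340.
- N. Sturma, M. Kranzlmueller, I. Portakal and M. Drton (2025). Matching criterion for identifiability in sparse factor analysis. arXiv:2502.02986.
- G. Székely and C. R. Rao (2000). Identifiability of distributions of independent random variables by linear combinations and moments. *Sankhyā A* 62.
- D. Tramontano, Y. Kivva, S. Salehkaleybar, M. Drton and N. Kiyavash (2024). Causal effect identification in LiNGAM models with latent confounders. *ICML*.

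## 9 Appendix

### 9.1 Related Work

Work on linear non-Gaussian models with latent variables identifies graphs and population-level effects (Hoyer et al., 2008; Salehkaleybar et al., 2020; Tramontano et al., 2024; Schkoda et al., 2024; Dai et al., 2026). The exchange of an error with its twin in Theorem 1(b) comes from this literature. Schkoda et al. also determine which source cumulants can be solved for with two observed variables. Sturma et al. (2025) use a different matching criterion to identify factor loadings from covariances.

Identification of source distributions goes back to Kotlarski (1967), who treated model (1). Evdokimov and White (2012) relaxed his condition on zeros. The polynomial form of the ambiguity is classical (Kagan et al., 1973). Székely and Rao (2000) give the closest identification result. For known coefficients, they identify all source distributions from low-order moments and a rank condition on tensor powers of the effect vectors. Theorem 1 concerns one variable in an unknown graph, permits the rank condition to fail elsewhere and gives the exact count graphically.

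Bonhomme and Robin (2010) use (3) with $r=2$ to estimate source densities by deconvolution. Arellano and Bonhomme (2023) consistently estimate conditional means of the sources. Their analysis assumes known or estimable coefficients, compact supports, nonvanishing characteristic functions and the global rank condition at $r=2$. Theorem 3 removes these requirements for light-tailed sources and adds rates under Assumption 4. Nearly parametric rates for posterior means are familiar when the noise is known to be Gaussian (Jiang and Zhang, 2009). Ignatiadis et al. (2023) treat unknown noise with replicated measurements.

Algorithm 1 borrows derivative tensors at random frequencies from Goyal et al. (2014). The use of a random element of a commutant follows work on simultaneous block diagonalization (Maehara and Murota, 2011).

### 9.2 Proofs

We use Hall's marriage theorem and two classical results on characteristic functions.

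**Fact 1** (Kagan et al., 1973, Theorem 10.3.1). Suppose that $\sum_tT_t\theta_t$ and $\sum_t\widetilde T_t\widetilde\theta_t$ have the same distribution. Suppose that each finite sum has independent nondegenerate variables and nonzero, pairwise non-proportional vectors. If $T_t$ is non-Gaussian, then $\theta_t$ is proportional to some $\widetilde\theta_{t'}$.

**Fact 2** (Marcinkiewicz). If a characteristic function is the exponential of a polynomial, then the polynomial has degree at most two.

#### Proof of Lemma 1

A source has a degree $r$ isolator exactly when its coefficient vanishes in every relation $\sum_ta_t\theta_t^{\otimes r}=0$. Use the basis $\theta_1,\dots,\theta_q$, in which $E_j$ has vector $e_j$ and $L_k$ has vector $\gamma_k$. Represent $x^{\otimes r}$ by the row of all degree $r$ monomials in $x$. The row of $E_j$ is then the unit vector in column $x_j^r$. Every relation therefore arises from a relation among the latent rows on the mixed columns, by setting

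$$a_{E_j}=-\sum_ka_{L_k}\gamma_{kj}^r. \tag{7}$$

Consider any square minor of the latent rows. As $\gamma_k$ varies, its row spans the coordinate subspace of the monomials covered by $L_k$, because distinct monomials are linearly independent functions. The minor is multilinear in the rows. It is thus a nonzero polynomial in $\gamma$ exactly when its rows can be matched to distinct columns that they cover. Exclude the zero sets of these countably many nonzero polynomials.

By Hall's theorem, the minimal dependent sets of latent rows on the mixed columns are now the minimal overloaded sets. This proves the first claim. If $O_i$ has no parent in such a set, then (7) gives $a_{E_i}=0$ in every relation.

Conversely, suppose that a parent $L_k$ of $O_i$ lies in a minimal overloaded set $\boldsymbol A$. We can match $\boldsymbol A\setminus L_k$, and the matching exhausts $N_r(\boldsymbol A)$ because $|N_r(\boldsymbol A)|<|\boldsymbol A|$. Match $L_k$ to $x_i^r$. The minor with rows $\boldsymbol A$ and columns $N_r(\boldsymbol A)\cup\{x_i^r\}$ is then nonzero. Some combination of these rows consequently vanishes on all mixed columns but not on $x_i^r$. This gives a relation with $a_{E_i}\ne0$ and proves the second claim.

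For the third, choose another child $O_{j(k)}$ of each latent parent $L_k$ of $O_i$. Then

$$x_i\prod_{L_k\to O_i}\Big(x_i-\frac{\gamma_{ki}}{\gamma_{kj(k)}}x_{j(k)}\Big)$$

isolates $E_i$. Use $x_i^2$ if $O_i$ has no latent parent. ∎

#### Proof of Theorem 1

**(a)** The covariance matrix of $\boldsymbol O$ is nonsingular, so the two models share $\beta_D$. By Fact 1, we may relabel and rescale the sources of the second model so that they also share their effect vectors. Hence

$$\prod_t\varphi_t(\theta_t\cdot s)=\prod_t\widetilde\varphi_t(\theta_t\cdot s). \tag{8}$$

We first extend $\widetilde\varphi_t/\varphi_t$ across the zeros of $\varphi_t$. Fix $t$ and $u_0$. For $t'\ne t$, the function $\theta_{t'}\cdot s$ is affine and nonconstant on the hyperplane $\theta_t\cdot s=u_0$. The zero sets of the characteristic functions are closed and nowhere dense. The hyperplane therefore contains a point where no factor of (8) with $t'\ne t$ vanishes.

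Moving from this point along $\theta_t$ shows that $\widetilde\varphi_t=\rho\,\varphi_t$ near $u_0$, with $\rho$ continuous and nonzero. These local functions agree on overlaps because $\{\varphi_t\ne0\}$ is dense. Thus $\widetilde\varphi_t=e^{\ell_t}\varphi_t$ on $\mathbb R$, with $\ell_t$ continuous and $\ell_t(0)=0$.

By (8), the continuous function $\sum_t\ell_t(\theta_t\cdot s)$ lies in $2\pi\iota\mathbb Z$ on a dense set, and hence everywhere. It vanishes at the origin, so

$$\sum_t\ell_t(\theta_t\cdot s)=0\quad\text{for all }s. \tag{9}$$

Now apply (2) to both models. The effect vector of $\widetilde E_i$ has the smallest support among the effect vectors with nonzero $i$th entry, and that entry equals one. It therefore equals $\theta_t$ for some $t\in\mathcal T_i$.

Twins are parents of $O_i$, so Lemma 1 gives $T_t$ a degree $r$ isolator $Q$. Apply $Q(\partial)$ to (9) in the sense of distributions. We obtain $\ell_t^{(r)}=0$, so $\ell_t$ is a polynomial of degree below $r$. Zero means give $\ell_t'(0)=0$. The identity $\ell_t(-u)=\overline{\ell_t(u)}$ makes the coefficients $c_k$ real.

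The left side of (4) equals $\widetilde\varphi_t(u+\theta_t\cdot s)\prod_{t'\ne t}\widetilde\varphi_{t'}(\theta_{t'}\cdot s)$. Substituting $\widetilde\varphi_{t'}=e^{\ell_{t'}}\varphi_{t'}$ for every source and using (9) gives (4). Finally, setting $O_i$ to $x$ gives $\boldsymbol O$ the mean $x\theta_i$ in the first model and $x\theta_t$ in the second. Agreement forces $t=i$.

**(b)** Replace row $i$ of $(I-\beta)^{-1}$ by $\theta_t$ and call the result $\widetilde\lambda$. Its support and unit diagonal are unchanged. Put $\widetilde\beta=I-\widetilde\lambda^{-1}$. Define $\widetilde\gamma$ by expanding the remaining effect vectors, including $\theta_i$, in the rows of $\widetilde\lambda$. Keep the equation for $D$. This model generates the same $(\boldsymbol O,D)$ with $\widetilde E_i=T_t$.

For any set $U$ closed under descendants, the rows of $\widetilde\lambda$ indexed by $U$ span the vectors supported in $U$. Every new edge out of $O_j$ thus ends in $\mathrm{De}(j)\setminus\{j\}$, and every child of a new latent variable lies in the support of its effect vector. The new model is therefore acyclic and faithful. Each latent variable has at least two children because no two effect vectors are proportional.

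**(c)** For $2\le k<r$, Lemma 1 supplies a relation $\sum_ta_{kt}\theta_t^{\otimes k}=0$ with $a_{ki}=1$. Let $f_w$ be the logistic density with scale $w\ge1$, and let $\xi_w$ be its characteristic function. Define

$$\varphi_t^c(u)=\xi_w(u)\exp\Big(-u^{2r}+\sum_{k=2}^{r-1}c_ka_{kt}\frac{(\iota u)^k}{k!}\Big).$$

The exponential factor is entire and decays rapidly on the strip $|\operatorname{Im}u|\le2$, uniformly in $t$ and $c\in[-1,1]^{r-2}$. Shifting the contour shows that it is the Fourier transform of a real function $\chi$ with $\int\chi=1$ and $|\chi(y)|\le Ce^{-2|y|}$. Since $|(\log f_w)'|\le1/w$,

$$\Big|\frac{(f_w*\chi)(x)}{f_w(x)}-1\Big|\le\int\big(e^{|y|/w}-1\big)|\chi(y)|\,dy\le \frac{C'}{w}.$$

For large $w$, each $\varphi^c_t$ is therefore a characteristic function without real zeros. Its distribution has mean zero and tails comparable to those of $f_w$, so it is non-Gaussian.

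The relations make $\prod_t\varphi_t^c(\theta_t\cdot s)$ independent of $c$. The distribution of $\boldsymbol L\gamma+\boldsymbol E=\boldsymbol O(I-\beta)$ is thus independent of $c$. Together with the coefficients, it determines the outcome of every experiment.

Finally, suppose that $r\ge3$ and every source has a Gaussian summand. Change the variance of that summand by $c_2a_{2t}$. For small $|c_2|$, this preserves Assumption 1 and the product of the characteristic functions.

**(d)** We have $\mathbb E(\bar S_t\boldsymbol O)=\theta_{tD}\operatorname{Var}(T_t)\theta_t$. This vector is nonzero for $t=i$, and $\theta_i$ is not proportional to the effect vector of a twin. For the second claim, differentiate (4) at $u=0$:

$$\mathbb E(\widetilde S_ie^{\iota s\cdot\widetilde{\boldsymbol O}})=\mathbb E(S_ie^{\iota s\cdot\boldsymbol O})-\iota\,\theta_{iD}\,\ell'(\theta_i\cdot s)\varphi(s).$$

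The expected score determines the left side, and hence $c$. ∎

Corollary 1 is immediate.

#### Proof of Corollary 2

Every source has an isolator of some degree by Lemma 1. Each $\ell_t$ in (9) is therefore a polynomial $\sum_{k\ge2}c_{kt}(\iota u)^k/k!$. Equation (9) says that $\sum_tc_{kt}\theta_t^{\otimes k}=0$ for each $k$. By the proof of Lemma 1, these relations form a space of dimension $m-\nu_k$, which is zero for $k\geq\max_i r_i$. The numbers $c_{kt}$ determine all source distributions and hence the joint posterior. For sharpness, repeat the construction in (c) with $r=\max_ir_i$ and a basis of each relation space. ∎

#### Proof of Theorem 2

Fix $r$, and write $V_t=\theta_t^{\otimes r}$ and $\psi_t=\log\varphi_t$. All characteristic functions are analytic by Assumption 3.

*Lines 1–2.* We have

$$\nabla^{2r}\log\varphi(s)=\sum_t\psi_t^{(2r)}(\theta_t\cdot s)\,V_tV_t^\top .$$

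The functions $\psi_t^{(2r)}(\theta_t\cdot s)$ are linearly independent near zero. Indeed, suppose that a vanishing combination involves $t$. For each $t'\ne t$, differentiate it in a direction orthogonal to $\theta_{t'}$ but not to $\theta_t$. This makes $\psi_t$ a polynomial near zero, contradicting Fact 2 by analytic continuation.

Now take a linear functional that does not vanish on all $V_tV_t^\top$. Its value at $\nabla^{2r}\log\varphi(s)$, multiplied by $\varphi(s)^{2r}$, is analytic and not identically zero. It is therefore nonzero at almost every $s$. Each draw thus almost surely enlarges the complex span until it equals the complex span of the $V_tV_t^\top$. That space has dimension at most $\binom{q+2r-1}{2r}$. Hence $\mathcal K=\operatorname{span}\{V_tV_t^\top\}$, and $\Pi$ projects onto $\mathcal H=\operatorname{span}\{V_t\}$.

*Lines 3–4.* The matrix $AV_tV_t^\top$ is symmetric exactly when $AV_t=\lambda_tV_t$ for some $\lambda_t$. Every $A\in\mathcal C$ is thus diagonalizable and vanishes on $\mathcal H^\perp$. Each $\lambda_t$ is a linear function of $A$. It is almost surely nonzero because $\Pi\in\mathcal C$.

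If $T_t$ has an isolator, then it has a unique isolator $Q_t\in\mathcal H$. The matrix $V_tQ_t^\top$ lies in $\mathcal C$ and has $\lambda_t=1$ and $\lambda_{t'}=0$ for $t'\ne t$. So $\lambda_t$ is almost surely simple for the random matrix $A$, with spectral projector $V_tQ_t^\top$. Conversely, if $\lambda_t$ is simple, then all other $V_{t'}$ lie in other eigenspaces. Their span excludes $V_t$, so $T_t$ has an isolator.

*Line 5.* The range of $\Pi-\sum P$ is spanned by the $V_t$ without isolators, so $\mathcal B$ is spanned by their effect vectors. By Lemma 1, all children of a latent variable without an isolator are $r$-saturated. Therefore

$$\mathcal B=\operatorname{span}\{\theta_j: O_j\text{ is }r\text{-saturated}\}.$$

*Lines 6–7.* We have $U\supseteq\mathrm{De}(i)$ by (2). If $O_i$ is $r$-saturated, then $\theta_i\in\mathcal B$ prevents the algorithm from stopping.

Otherwise, Line 4 finds $\theta_i$, so $U=\mathrm{De}(i)$. Any vector supported in $U$ is a combination of the $\theta_j$ with $j\in\mathrm{De}(i)$. Its coefficient on $\theta_i$ equals its $i$th entry, and this coefficient is zero for vectors in $\mathcal B$. The algorithm thus stops exactly at $r_i$. All twins have isolators at this degree, so the output is as claimed. Every matrix involved has size $q^{O(r_i)}$.

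*Sample version.* Condition on the random draws. The finitely many input derivatives have error $O_P(n^{-1/2})$. Each subspace in the algorithm is the range or kernel of a matrix that depends smoothly on earlier outputs. Thresholding singular values at $n^{-1/4}$ recovers its dimension with probability tending to one, and its orthogonal projector with error $O_P(n^{-1/2})$. Thresholding recovers supports in the same way.

Since $A$ is diagonalizable, the Bauer–Fike theorem moves its eigenvalues by $O_P(n^{-1/2})$. The threshold therefore selects the simple nonzero eigenvalues. Their spectral projectors are smooth functions of the matrix. Composing these finitely many steps proves the claim. ∎

#### Proof of Proposition 1

The backgrounds contribute a self-decomposable random vector. Let $\varphi_0$ be its characteristic function and $\Sigma_0$ its covariance matrix. We may center it, since a shift changes $\nabla\log\varphi$ by a constant.

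Self-decomposability means that $\varphi_0(s)/\varphi_0(\tau s)$ is a characteristic function, so $|\varphi_0(s)|\le|\varphi_0(\tau s)|$. The Lévy–Khintchine formula, with Gaussian part $G$ and Lévy measure $\nu$, gives

$$\nabla\log\varphi_0(s)=-Gs+\iota\int x\,(e^{\iota s\cdot x}-1)\,d\nu(x).$$

Cauchy–Schwarz yields $|\nabla\log\varphi_0|^2\le2\operatorname{tr}(\Sigma_0)\log(1/|\varphi_0|)$. Higher derivatives are bounded in terms of $G$ and the moments of $\nu$.

A shock with probability $\pi<1/2$ contributes a factor with modulus in $[1-2\pi,1]$ and bounded derivatives. Its logarithmic derivatives are thus bounded. Finitely many such factors change only $K$. ∎

#### Proof of Theorem 3

We write $\lesssim$ for inequality up to a constant that depends on the model.

*Step 1: concentration.* With probability tending to one,

$$|\partial^\zeta\hat\varphi(s)-\partial^\zeta\varphi(s)|\le\varepsilon\quad\text{for all }|s|\le2n\text{ and all multi-indices }|\zeta|\le r. \tag{10}$$

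To see this, truncate at $|\boldsymbol O|\le\log^2n$. By Assumption 3, the bias is $o(1/n)$, and no sample is affected with probability tending to one. The truncated summands have bounded variance and modulus at most $(\log n)^{2r}$. Bernstein's inequality bounds the probability of a deviation $\varepsilon/2$ at a fixed $s$ by $4e^{-c\log^2n}$. Take a union bound over a grid of mesh $1/n$, and extend by the Lipschitz constant $(\log n)^{2r+2}$.

Theorem 2 and the root-$n$ consistency of logistic regression let us also assume that $\theta_t$, $Q_t$ and $\theta_{tD}$ are estimated to within $\varepsilon$.

*Step 2: the error in $\widehat M$.* Under Assumption 4, we claim that for all $|s|\le n$ and $a\in[0,1/2]$,

$$|\widehat M(s)-M(s)|\lesssim(\log n)^r\,\omega(s)\,\varepsilon^{1-a}|\varphi(s)|^a. \tag{11}$$

First let $s$ be reliable, and put $x=\tau s$. Then $|\varphi(x)|\ge2\varepsilon$, and $|\hat\varphi(x)/\varphi(x)|$ lies in $[1/2,3/2]$. Set $\eta=\varepsilon/|\varphi(x)|\le1/2$ and $W_\zeta=\partial^\zeta\varphi(x)/\varphi(x)$. Assumption 4 and the chain rule give $|W_\zeta|\lesssim(\log n)^{|\zeta|}$. Hence

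$$|\widehat W_\zeta-W_\zeta|=\frac{|\partial^\zeta(\hat\varphi-\varphi)(x)-W_\zeta\,(\hat\varphi-\varphi)(x)|}{|\hat\varphi(x)|}\lesssim\eta(\log n)^{|\zeta|}.$$

Each entry of $\nabla^r\log\varphi(x)$ is a fixed linear combination of products of the $W_\zeta$ whose orders sum to $r$. Its plug-in error is thus $\lesssim\eta(\log n)^r$. Assumption 4 also gives $|\hat\varphi(s)|\eta\le\frac32K\varepsilon$. Therefore

$$\|\hat\varphi(s)\nabla^r\log\hat\varphi(x)-\varphi(s)\nabla^r\log\varphi(x)\|\lesssim\varepsilon(\log n)^r.$$

Insert this into (5). The errors in $\theta_t$, $Q_t$ and $\theta_{tD}$ add $\lesssim\varepsilon\,\omega(s)\log n$. Since $\varepsilon\le|\varphi(s)|$, we obtain (11).

If $s$ is unreliable, then $|\varphi(\tau s)|<4\varepsilon$ for some $\tau$, so $|\varphi(s)|\le4K\varepsilon$. Assumption 4 and analyticity exclude real zeros of $\varphi$, so (5) applies and gives

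$$|M(s)|\lesssim\omega(s)\,|\varphi(s)|\log\big(e/|\varphi(s)|\big).$$

The function $y^{1-a}\log(e/y)$ increases on $(0,1/e]$, so (11) follows again. The same two cases bound the error of the thresholded $\hat\varphi$ by a constant times $\varepsilon^{1-a}|\varphi(s)|^a$. Both cases use Assumption 4 only on the segment from $0$ to $s$.

*Step 3: parts (a) and (b).* The population version of (6) is $\|g-\bar S_t\|_2^2-\|\bar S_t\|_2^2$. A product of two cosines is an average of cosines at frequencies $s\pm s'$. So (10) bounds the error in the first term of (6) by $B^2\varepsilon$. Inequality (11) with $a=0$ bounds the error in the second by $CB\varepsilon(\log n)^r$. Hence

$$\|\hat g-\bar S_t\|_2^2\le\inf_{g\in\mathcal F(B,R)}\|g-\bar S_t\|_2^2+CB^2\varepsilon(\log n)^r. \tag{12}$$

Deleting frequencies above $n$ changes a member of $\mathcal F(B,\infty)$ by at most $B/n$. This proves (b).

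For (a), let $\Sigma$ be the covariance matrix of $\boldsymbol O$. We have $\operatorname{Re}\varphi\ge1/2$ on the ball of radius $R_0=(\operatorname{tr}\Sigma)^{-1/2}$. The inequalities of Assumption 4 thus hold automatically on this ball. The chosen $R$ lies in $[R_0/2,R_0]$ with probability tending to one, so (12) holds.

It remains to show that the cosines with $|s|\le R_0/2$ span a dense subspace of $L^2$. Suppose that $g$ is orthogonal to all of them. Then $\mathbb E(g(\boldsymbol O)e^{\iota s\cdot\boldsymbol O})$ vanishes on a ball. It is analytic by Cauchy–Schwarz and Assumption 3, so it vanishes everywhere, and $g=0$.

*Step 4: part (c).* Under either decay condition, $|\varphi(s)|\le\varepsilon$ for $|s|>n$ and large $n$. The second case of Step 2 therefore extends (11) to all $s$. Moreover, $\boldsymbol O$ has a density $f$, and $h=\bar S_tf$ has Fourier transform $M$. By Plancherel's identity, $\hat h-h$ and $\hat f-f$ have Lebesgue $L^2$ norms

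$$\lesssim(\log n)^r\varepsilon^{1-a}I(a)^{1/2},\qquad I(a)=\int\omega^2|\varphi|^{2a}\,ds .$$

Let $H=\log^2n$, and let $\bar S^H$ denote $\bar S_t$ clipped to $[-H,H]$. Where $\hat f>0$, clipping gives $|\widehat S-\bar S^H|\hat f\le|\hat h-\bar S^H\hat f|$. Where $\hat f\le0$, we have $f\le|\hat f-f|$. In both cases,

$$|\widehat S-\bar S_t|f\le|\hat h-h|+3H|\hat f-f|+2|\bar S_t-\bar S^H|f .$$

Integrate over $[-H,H]^q$ and apply Cauchy–Schwarz. The last term and the complement of the cube contribute $o(1/n)$, by Jensen's inequality and Assumption 3. Thus

$$\|\widehat S-\bar S_t\|_1\lesssim(\log n)^{q+r+2}\,\varepsilon^{1-a}I(a)^{1/2}.$$

Under exponential decay, take $a=1/\log n$. Then $\varepsilon^{-a}$ is bounded and $I(a)\lesssim(\log n)^{q+2r-2}$.

Under polynomial decay, change variables to $u_j=\theta_j\cdot s$ for $j\le q$. The integrand of $I(a)$ is $\lesssim\prod_j(1+|u_j|)^{2r-2-2ab}$. So $I(a)$ is finite for every $a>(2r-1)/(2b)$, which gives the second rate. ∎

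When the coefficients are known, this proof depends on the sources only through $K$, the tail bound and the decay bound. It is then uniform over classes that share these bounds.

#### Proof of Proposition 2

Let $g_v$ be the centered Gaussian density with variance $v$. The distribution of $D$ given $\boldsymbol O$ is fixed, so $D$ carries no further information.

**(a)** For $|\mu|\le1$, let $f_{\mu,k}(x)$ be proportional to $g_1(x)+\frac14g_{1/2}(x-\mu)\cos(kx)$. We have $g_{1/2}(x-\mu)\le\sqrt2\,e\,g_1(x)$, so $0<f_{\mu,k}\le2g_1$ for large $k$. For $\mu\in\{0,1\}$, give $E_1$, $E_2$ and $L$ the densities $f_{\mu,N}$, $f_{\mu,2N}$ and $f_{-\mu,3N}$.

The normalizing constants differ from one by $O(e^{-cN^2})$, and the means are $O(e^{-cN^2})$. Cancel each mean by adding an $O(e^{-cN^2})$ multiple of $xg_{1/2}(x)$. The densities then remain between $0$ and $3g_1$, and these corrections are negligible below.

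Expand the observed density $\int f_{E_1}(o_1-l)f_{E_2}(o_2-l)f_L(l)\,dl$ in complex exponentials. Each term is a Gaussian integral that oscillates in $l$ with frequency $k_3-k_1-k_2$, where $k_j\in\{0,\pm jN\}$. This frequency vanishes only at $(0,0,0)$ and $\pm(N,2N,3N)$. The first term does not involve $\mu$, and the substitution $l\mapsto l-\mu$ removes $\mu$ from the other two.

Every remaining term has $L^1$ norm at most $e^{-N^2/12}$, because the Gaussian in $l$ has variance at least $1/6$. The two observed densities $p_0$ and $p_1$ therefore satisfy $\int|p_0-p_1|\to0$ as $N\to\infty$.

At $s=(N,2N)$, however,

$$M(s)=\mathbb E(E_1e^{\iota NE_1})\,\mathbb E(e^{2\iota NE_2})\,\mathbb E(e^{3\iota NL})\to\mu/512 .$$

The two expected scores have bounded second moments. By Cauchy–Schwarz, their $L^1$ distance under $\min(p_0,p_1)$ is thus at least $1/512-o(1)$. For any fixed $n$, let $N\to\infty$. Le Cam's two-point bound then keeps the worst-case error above an absolute constant.

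**(b)** Let $E_2$ and $L$ each be the sum of a standard Gaussian and a standard Laplace variable. Let $E_1$ be a standard Laplace variable plus a shock that occurs with probability $1/4$ and has density $g_1(z)(1\pm\sin Nz)$. Centering $E_1$ shifts it by $O(Ne^{-N^2/2})$, which is negligible below.

The tail bounds and the constant in Proposition 1 are uniform in $N$. The Gaussian parts of $E_2$ and $L$ make $\varphi$ decay uniformly. The first rate in Theorem 3(c) thus holds uniformly over these models.

The Gaussian part of $\boldsymbol O$ has covariance $\begin{pmatrix}1&1\\1&2\end{pmatrix}\succeq\frac12e_1e_1^\top$. We therefore observe $E_1$ only after adding independent Gaussian noise of variance $1/2$. The convolution of $g_1(z)\sin Nz$ with $g_{1/2}$ has $L^1$ norm at most $e^{-N^2/6}$. With $N^2=12\log n$, the total variation distance between the two distributions of $n$ samples tends to zero.

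Let $F$ be the Laplace distribution function. The two values of $\mathbb P(S_1>0)$ differ by

$$\tfrac12\int g_1(z)F(z)\sin(Nz)\,dz+o(N^{-3})=\tfrac12g_1(0)N^{-3}(1+o(1)).$$

The equality follows from three integrations by parts, since $(g_1F)''$ is smooth apart from a jump of $-g_1(0)$ at zero. Now $\mathbb P(S_1>0)$ is the mean of $\mathbb P(S_1>0\mid\boldsymbol O)$, and the two observed densities are within $O(n^{-2})$ in $L^1$. The two conditional probabilities are therefore at least a constant times $N^{-3}$ apart under the minimum of these densities. Le Cam's two-point bound completes the proof. ∎
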